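\documentclass[10pt,a4paper]{article}
\usepackage[top=1.0in,bottom=1.1in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\wrap}{\mathrm{wrap}}
\newcommand{\recur}{\mathrm{recur}}

\title{The Decision Boundary for Polynomial Orientation:\\
Undecidability on the Ground Steps of Step-Duplicating Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rule
\[
  f(s,\suc(n))\to\wrap(s,f(s,n))
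\]
is the two-variable form of the step-duplicating recursor. Rahnama showed how to decide whether a given natural polynomial interpretation orients the recursor on $\N$ when the successor has slope one, and left higher slopes open. A termination proof needs the decrease only on ground steps or, equivalently, on some carrier closed under the polynomials. We prove that for monotone interpretations this ground problem is decidable at slope one and undecidable at every integer slope $\beta\ge2$. For each such slope there are \emph{fixed} monotone polynomials for $\suc$, $\wrap$, and $f$, the first two affine, such that the values of the constant $\zero$ for which all ground steps decrease form a $\Pi^0_1$-complete set. The same holds for the two-rule free recursor. Two variables are optimal, since the ground problem for monotone interpretations is decidable when each rule has at most one. The proof runs a counter machine inside the set of term values and does not use Hilbert's tenth problem. For orientation of the free recursor on all of $\N$, we show that the problem at each slope $\beta\ge2$ is many-one equivalent to positivity of integer polynomials over $\N^3$. This raises the known lower bound from Diophantine equations in two unknowns to three; we do not settle the decidability of that version.
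\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{free recursor} is the rewrite system
\[
  \recur(b,s,\zero)\to b,\qquad
  \recur(b,s,\suc(n))\to\wrap(s,\recur(b,s,n)).
\]
It terminates, and Rahnama~\cite{Rahnama} studied which measures prove this. One of the positive results of that paper is an algorithm. Interpret the four symbols by polynomials with natural coefficients, and let $\suc$ be $n\mapsto\beta n+a$. If $\beta=1$, one can decide whether both rules decrease for all natural values of the variables, whatever the other degrees are. If $\beta\ge2$, the algorithm leaves a class of inputs unanswered, and that class is known to contain the zero problem for polynomials in two unknowns. We ask how far the algorithm can be extended.

The question has two versions. The variables may range over all of $\N$, as in the algorithm just described. They may also range over the values of ground terms, which are the only values that a ground rewrite step produces. The second version asks whether the given polynomials are a termination proof in the textbook sense, where the carrier may be any set of positive integers closed under the polynomials~\cite[Section~5.3]{BN}. For this version we find the exact threshold in the slope.

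\begin{quote}
\emph{Whether a monotone polynomial interpretation decreases on every ground step of the free recursor is decidable at successor slope one. At each slope $\beta\ge2$ it is undecidable, even when everything except the value of $\zero$ is fixed} (Theorems~\ref{thm:main} and~\ref{thm:decidable}).
\end{quote}

The difficulty is that a single polynomial has two tasks. The interpretation of $\recur$ generates term values, and it is also the polynomial that the rule tests. Its coefficients must be nonnegative, and it is applied to all values, including those that mean nothing in a simulation. After a shift by one, our polynomial has the shape
\[
  1+L\,(U^2-Q^2),\qquad\text{with }Q^2<U\text{ and }L\text{ constant}.
\]
A value is meaningful when it has the form $1+Lu^2$. Since $U^2-Q^2$ is a square only when $Q=0$, meaningful values arise only on finitely many plane curves, and these curves perform the steps of a counter machine on the prime valuations of $u$. The wrapper is chosen so that the dominant term of $U^2$ cancels between the two sides of the rule. What is left is negative exactly on the curves that signal acceptance.

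\paragraph{Relation to prior work.}
Checking a given polynomial interpretation is classically undecidable by Hilbert's tenth problem~\cite{Lankford,BN}. The usual reduction spends one rule variable on each unknown. Nine natural unknowns suffice~\cite{Jones}, and Sun and Xie recently lowered this to four (see~\cite[proof of Corollary~1.1]{Sun}). Neither bound reaches the three variables of the free recursor. Mitterwallner, Middeldorp, and Thiemann~\cite{MM,MMT} proved that the \emph{existence} of an interpretation is undecidable when the rewrite system is the input. In our lower bound the system is a fixed rule with two variables, the polynomials are fixed, and the input is one number.

\paragraph{Contributions.}
There are three results; Table~\ref{tab:scope} records their scope.
\begin{enumerate}
\item \textbf{Undecidability on ground steps.} At each slope $\beta\ge2$, fixed monotone polynomials give a $\Pi^0_1$-complete problem in the value of $\zero$. This holds for the free recursor and for its two-variable form (Theorem~\ref{thm:main}). Hence no sound and effective certificate language is complete for these interpretations (Corollary~\ref{cor:certificates}).
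\item \textbf{Tightness.} For monotone interpretations the ground problem becomes decidable with one variable per rule. For the two recursors with affine successor it also becomes decidable at slope one, and for wrappers of the form $y+W_0(s)$ (Theorem~\ref{thm:decidable}).
\item \textbf{The unanswered class on $\N$.} At each slope $\beta\ge2$, orientation of the free recursor on $\N$ is many-one equivalent to positivity of integer polynomials in three natural variables. The hard instances lie in the class left unanswered in~\cite{Rahnama} (Theorem~\ref{thm:three}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Deciding whether a given monotone interpretation with successor $\beta n+a$ orients the free recursor.}\label{tab:scope}
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Variables range over & $\beta=1$ & Each fixed $\beta\ge2$\\
\midrule
All of $\N$ & Decidable~\cite{Rahnama} & Equivalent to positivity over $\N^3$ (Theorem~\ref{thm:three})\\
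Values of ground terms & Decidable (Theorem~\ref{thm:decidable}) & $\Pi^0_1$-complete (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:prelim} fix the definitions. Section~\ref{sec:cancel} isolates the cancellation mechanism and applies it to orientation on $\N$. Section~\ref{sec:ground} proves the main theorem, and Section~\ref{sec:decidable} gives the decidable cases. Section~\ref{sec:related} records the origins of the techniques.

\section{Background}\label{sec:background}

We follow~\cite{BN} for term rewriting. Signatures and rewrite systems are finite, and every signature contains a constant. We write $\N=\{0,1,\dots\}$ and $\N_+=\N\setminus\{0\}$, and $v_p(u)$ for the exponent of a prime $p$ in a nonzero integer $u$. Completeness refers to many-one reductions.

A \emph{counter machine} has two counters and finitely many states. The halting state $h$ has no instruction. Every other state has one instruction of one of two kinds:
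\begin{itemize}
\item $\mathrm{inc}(i,q')$: increment counter $i$ and go to $q'$;
\item $\mathrm{test}(i,q',q'')$: if counter $i$ is zero, go to $q'$; otherwise decrement it and go to $q''$.
\end{itemize}
A configuration $(q,x_1,x_2)$ is \emph{accepted} if the run from it reaches $(h,0,0)$. The only external result that our proofs use is Minsky's theorem that some fixed counter machine has a $\Sigma^0_1$-complete halting problem~\cite[Chapter~14]{Minsky}. Make that machine empty both counters before it halts. Then route each self-loop through two new states that increment and decrement a counter. This gives a machine, fixed from now on, whose set of accepted configurations is $\Sigma^0_1$-complete and in which no instruction has its own state as a target.

\section{Preliminaries: recursors, carriers, and shifted coordinates}\label{sec:prelim}

The \emph{binary recursor} is the system over $\{\zero,\suc,\wrap,f\}$ with the single rule
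\[
  f(s,\suc(n))\to\wrap(s,f(s,n)).
\]
Up to renaming, it is the textbook instance of~\cite[Remark~3.3]{Rahnama}.

\begin{definition}[Interpretations and carriers]\label{def:carrier}
An \emph{interpretation} assigns to each $k$-ary symbol a polynomial in $k$ variables with coefficients in $\N$. It is \emph{monotone} if each polynomial is strictly increasing on $\N$ in each of its arguments. A \emph{carrier} is a subset of $\N$ that contains the values of the constants and is closed under the polynomials. The least carrier is the set $V$ of values $[t]$ of ground terms $t$. The interpretation \emph{orients a system on a carrier} if $[\ell]>[r]$ for every rule $\ell\to r$ and every assignment of elements of that carrier to the variables. Orientation on $V$ is \emph{ground orientation}.
\end{definition}

\begin{proposition}[Three readings of ground orientation]\label{prop:readings}
For a monotone interpretation and a rewrite system, the following are equivalent.
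\begin{enumerate}
\item The interpretation orients the system on some carrier.
\item It orients the system on $V$.
\item $[t]>[t']$ for every rewrite step $t\to t'$ between ground terms, in any context.
\end{enumerate}
\end{proposition}
\begin{proof}
The set $V$ is a carrier and lies in every carrier, so (1) and (2) are equivalent. Statement (2) is statement (3) for root steps, and monotonicity carries a strict decrease through any context.
\end{proof}

We write an interpretation of the free recursor as $(z,S,W,R)$, listing the polynomials of $\zero$, $\suc$, $\wrap$, and $\recur$. For the binary recursor, $R$ is replaced by a polynomial $F(s,n)$. When $S(n)=\beta n+a$, the integer $\beta$ is the \emph{slope}.

\begin{definition}[Shifted coordinates and defect]\label{def:shift}
Given $(z,S,W,R)$, put $X=\{x+1:x\in V\}$ and
\[
  \sigma(n)=S(n-1)+1,\qquad \omega(s,y)=W(s-1,y-1)+1,\qquad
  \rho(b,s,n)=R(b-1,s-1,n-1)+1.
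\]
The \emph{defect} is $D(b,s,n)=\rho(b,s,\sigma(n))-\omega(s,\rho(b,s,n))$.
\end{definition}

Thus $X$ is the least set that contains $z+1$ and is closed under $\sigma$, $\omega$, and $\rho$. The successor rule is oriented on $V$ if and only if $D>0$ on $X^3$, and on $\N$ if and only if $D>0$ on $\N_+^3$. Both of our lower bounds use $S(n)=\beta n+\beta-1$, for which $\sigma(n)=\beta n$.

\section{The cancellation mechanism}\label{sec:cancel}

Fix $\beta\ge2$. If $\omega(s,y)$ is linear with $y$-coefficient $\beta^k$, then monomials of $\rho$ with degree exactly $k$ in $n$ contribute nothing to the defect. Two lemmas exploit this. The first prescribes the defect through the lower monomials. The second uses the invisible monomial to make all coefficients positive.

\begin{lemma}[Inversion]\label{lem:inversion}
For $k\ge1$ let $\kappa_k=\prod_{j=0}^{k-1}(\beta^k-\beta^j)$. Let $G$ be an integer polynomial of degree less than $k$ in $n$, possibly with further variables. One can compute an integer polynomial $J$, with the same monomials as $G$, such that
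\[
  \beta^kJ(n)-J(\beta n)=\kappa_k\,G(n).
\]
\end{lemma}
\begin{proof}
Multiply each term of $G$ that has degree $j$ in $n$ by the integer $\kappa_k/(\beta^k-\beta^j)$.
\end{proof}

Call a polynomial in $x_1,\dots,x_r$ \emph{full} if, for some $k_1,\dots,k_r\ge1$, its monomials are exactly those with degree at most $k_i$ in each $x_i$, and all its coefficients are positive integers. On $\N^r$ a full polynomial is strictly increasing in each argument and larger than each argument. In particular, a full $R$ orients the zero rule on $\N$ for every $z$.

\begin{lemma}[Absorption]\label{lem:absorption}
Let $c,e,k_1,\dots,k_r\in\N_+$, and let $G_0,\dots,G_{e-1}$ be integer polynomials of degree at most $k_i$ in each $x_i$. Put
\[
  G^{(N)}=cN^e x_1^{k_1}\cdots x_r^{k_r}+\sum_{j<e}N^jG_j.
\]
Then $G^{(N)}(x_1+1,\dots,x_r+1)$ is full for all integers $N$ above a computable bound.
\end{lemma}
\begin{proof}
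Only monomials $x_1^{j_1}\cdots x_r^{j_r}$ with all $j_i\le k_i$ occur. The coefficient of each is an integer polynomial in $N$ of degree $e$ with leading coefficient $c\prod_i\binom{k_i}{j_i}>0$.
\end{proof}

\emph{Three-variable positivity} is the problem of deciding whether a given polynomial in $\Z[b,s,n]$ is positive at every point of $\N^3$.

\begin{theorem}[Orientation on $\N$ at higher slopes]\label{thm:three}
Fix $\beta\ge2$. From $P\in\Z[b,s,n]$ one can compute a monotone interpretation with $z=1$, $S(n)=\beta n+\beta-1$, affine $W$, and full $R$, together with $\kappa\in\N_+$, such that
\[
  R(b,s,S(n))-W(s,R(b,s,n))=\kappa\,P(b,s,n).
\]
Orientation of the free recursor on $\N$ by interpretations of slope $\beta$ is many-one equivalent to three-variable positivity, with or without the restriction to monotone interpretations.
\end{theorem}
\begin{proof}
Put $G(b,s,n)=P(b-1,s-1,n-1)+s$. Choose $k\ge1$ larger than the degree of $G$ in each variable, let $\kappa=\kappa_k$, and take $J$ from Lemma~\ref{lem:inversion}. Define
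\[
  \omega(s,y)=\kappa s+\beta^ky,\qquad \rho(b,s,n)=N(bsn)^k-J(b,s,n).
\]
The terms with $N$ cancel in the defect, so
\[
  D=\beta^kJ(b,s,n)-J(b,s,\beta n)-\kappa s=\kappa\,P(b-1,s-1,n-1).
\]
This is the stated identity in shifted coordinates. The wrapper is $W(s,y)=\kappa s+\beta^ky+\kappa+\beta^k-1$. Lemma~\ref{lem:absorption}, applied to $\rho-1$, gives an $N$ for which $R$ is full. The zero rule is then oriented, so the system is oriented on $\N$ if and only if $P>0$ on $\N^3$.

Conversely, take any interpretation. The zero rule is oriented on $\N$ if and only if $R(b,0,z)>b$ for all $b\in\N$, which is a decidable univariate condition. Map the interpretation to $R(b,s,S(n))-W(s,R(b,s,n))$ if the condition holds, and to the zero polynomial otherwise.
\end{proof}

In this construction $W$ is affine with $y$-coefficient $\beta^k$, the counter degree of $R$ is $k$, and $R$ has a constant term. These inputs therefore lie in the unanswered class of~\cite[Theorem~6.3]{Rahnama}. The embedding of two-variable polynomials in~\cite[Theorem~6.4]{Rahnama} uses the same cancellation with $\beta=2$ and $k=1$.

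\begin{corollary}[Between three and four unknowns]\label{cor:sandwich}
Fix $\beta\ge2$. Solvability of Diophantine equations in three natural unknowns reduces to failure of orientation of the free recursor on $\N$ at slope $\beta$. That problem reduces in turn to solvability in four natural unknowns.
\end{corollary}
\begin{proof}
A polynomial $P$ has a zero in $\N^3$ if and only if $P^2$ fails to be positive on $\N^3$. It fails to be positive if and only if $P(b,s,n)+t=0$ has a solution in $\N^4$.
\end{proof}

\section{Undecidability on ground steps}\label{sec:ground}

\begin{theorem}[Fixed polynomials, undecidable constant]\label{thm:main}
For every integer $\beta\ge2$ there are a power $w$ of $\beta$ and a full polynomial $R(b,s,n)$ with the following property. Put
\[
  S(n)=\beta n+\beta-1,\qquad W(s,y)=\beta s+wy+\beta+w-1,\qquad F(s,n)=R(0,s,n).
\]
Then $(z,S,W,R)$ and $(z,S,W,F)$ are monotone for every $z$, and both of the following sets are $\Pi^0_1$-complete:
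\begin{gather*}
  \{z\ge1:(z,S,W,R)\text{ orients the free recursor on its least carrier}\},\\
  \{z\ge1:(z,S,W,F)\text{ orients the binary recursor on its least carrier}\}.
\end{gather*}
\end{theorem}

The proof is completed in Section~\ref{sec:simulation}. Throughout, $\beta$ is fixed, and in shifted coordinates
\[
  \sigma(n)=\beta n,\qquad\omega(s,y)=\beta s+wy.
\]

\subsection{Machine steps as quadratic polynomials}

Choose distinct primes that do not divide $\beta$: one prime $p_q$ for each state $q$, and two primes $c_i,\bar c_i$ for each counter $i$. Let $M$ be their product. For nonzero integers, write $u\sim u'$ if $v_p(u)=v_p(u')$ for all primes $p\mid M$.

\begin{definition}[Codes]\label{def:codes}
For a configuration $\gamma=(q,x_1,x_2)$ put $u_\gamma=p_q(c_1\bar c_1)^{x_1}(c_2\bar c_2)^{x_2}$. A nonzero integer $u$ \emph{codes} $\gamma$ if $u\sim u_\gamma$. It is \emph{spoiled} if $v_{c_i}(u)>v_{\bar c_i}(u)$ for some $i$. It is \emph{admissible for $\gamma$} if it is spoiled or codes a configuration on the run from $\gamma$.
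\end{definition}

All three properties are invariant under $\sim$, and in particular under change of sign.

\begin{definition}[Moves and exits]\label{def:moves}
Let $\phi_i(u)=c_i+(M/c_i)u$. A state $q$ with instruction $\mathrm{inc}(i,q')$ has the \emph{move}
\[
  g(u)=\frac{p_{q'}\,c_i\bar c_i}{p_q}\,u.
\]
A state $q$ with instruction $\mathrm{test}(i,q',q'')$ has a decrement move and a zero move, respectively
\[
  g(u)=\frac{p_{q''}}{p_q\,c_i\bar c_i}\,u
  \qquad\text{and}\qquad
  g(u)=\frac{p_{q'}}{p_q}\,u\,\phi_i(u).
\]
The \emph{exits} are the polynomials $g(u)=(u+r)/M$ with $1\le r\le M$ and $\gcd(r,M)=p_h$.
\end{definition}

Every move and every exit has the form
\begin{equation}\label{eq:form}
  g(u)=\frac{g_0+g_1u+g_2u^2}{M},\qquad g_0,g_2\in\N,\quad g_1\in\N_+.
\end{equation}
The only test that we will be able to impose is that $g(u)$ is an integer. This does not prevent a zero move on a nonzero counter, but such a move leaves a permanent mark.

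\begin{lemma}[Correctness of moves]\label{lem:moves}
Let $u$ be a nonzero integer and $\gamma$ a configuration.
\begin{enumerate}
\item If $u>0$ codes a configuration whose state is not $h$, then for some move $g$ the value $g(u)$ is a positive integer that codes the next configuration.
\item If $u>0$ codes $(h,0,0)$, then for some exit $g$ the value $g(u)$ is a positive integer.
\item If $u$ is admissible for $\gamma$, $g$ is a move, and $g(u)\in\Z$, then $g(u)$ is admissible for $\gamma$.
\item If $u$ is admissible for $\gamma$, $g$ is an exit, and $g(u)\in\Z$, then $\gamma$ is accepted.
\end{enumerate}
\end{lemma}
\begin{proof}
No prime of $M$ other than $c_i$ divides $\phi_i(u)$. In particular $\phi_i(u)\ne0$. The prime $c_i$ divides $\phi_i(u)$ if and only if it divides $u$.

For (1), take the move of the branch that the machine follows. If it is a zero move, then $c_i\nmid u$, so $\phi_i(u)$ is prime to $M$. In each case the valuations of $g(u)$ are those of the next configuration.

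For (3), note that no move decreases either difference $v_{c_j}-v_{\bar c_j}$. So $g(u)$ is spoiled if $u$ is. Suppose that $u$ codes a configuration on the run, and let $g$ belong to the state $q$. The target of $g$ differs from $q$, so integrality of $g(u)$ forces $p_q\mid u$. Hence $q$ is the current state. An increment move gives a code of the next configuration. For a decrement move, integrality forces the counter to be positive, and we again get a code of the next configuration. A zero move gives such a code if the counter is zero. If the counter is positive, then $c_i\mid\phi_i(u)$ and $g(u)$ is spoiled.

Finally, some exit is integral at $u$ if and only if $\gcd(u,M)=p_h$. This proves (2). A spoiled integer is divisible by $c_1$ or $c_2$, and a code satisfies $\gcd(u,M)=p_h$ only if it codes $(h,0,0)$. This proves (4).
\end{proof}

We now fix the parameters. Let $m$ be the total number of moves and exits, let $\pi$ be a prime factor of $\beta$, and put
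\[
  d=8m+1,\qquad w=\beta^{2d},\qquad K=w^{\beta-1},\qquad L=\pi M,\qquad E(u)=1+Lu^2.
\]
The integer $L$ is squarefree, and $K$ is prime to $M$.

\subsection{Multiples in the carrier}

The two affine symbols provide the payloads that the simulation needs.

\begin{lemma}[Multiples]\label{lem:multiples}
If $X\subseteq\N_+$ is closed under $\sigma$ and $\omega$, then $Kxt\in X$ for all $x\in X$ and $t\in\N_+$.
\end{lemma}
\begin{proof}
Let $Y=\{t\in\N_+:xt\in X\}$. Then $1\in Y$, and $Y$ is closed under $\sigma$ and $\omega$ because both maps are linear and homogeneous. So $Y$ is closed under multiplication by powers of $\beta$, and
\begin{equation}\label{eq:sum}
  w(y+y')=\omega\bigl((w/\beta)y,\,y'\bigr)\in Y\qquad\text{for }y,y'\in Y.
\end{equation}
Let $Z$ be the set of positive integers whose digits in base $\beta$ are all $0$ or $1$. We have $wZ\subseteq Y$ by induction on the number of digits, since $w\in Y$ and
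\[
  w\cdot\beta t=\sigma(wt),\qquad w(\beta t+1)=\omega(wt,1).
\]
By~\eqref{eq:sum} and induction on $j$, it follows that $w^j(t_1+\dots+t_j)\in Y$ for $t_1,\dots,t_j\in Z$. Every $t\in\N_+$ is such a sum with $j\le\beta-1$: take $j$ to be its largest digit, and let $t_i$ have digit $1$ exactly where $t$ has a digit at least $i$. Multiplying by $w^{\beta-1-j}$ gives $Kt\in Y$.
\end{proof}

\subsection{One curve for each move and exit}

For $g$ as in~\eqref{eq:form}, define the integer polynomials
\[
  H_g(s,n)=LMs-Kn\bigl(Lg_0+g_2(n-1)\bigr),\qquad
  A_g(s,n)=H_g(s,n)^2-L\,(Kg_1n)^2(n-1).
\]
The degree of $A_g$ is $2$ in $s$ and at most $4$ in $n$.

\begin{lemma}[Integer points]\label{lem:curves}
For $s,n\in\N_+$, we have $A_g(s,n)=0$ if and only if there is $u\in\Z$ with
\[
  n=E(u),\qquad g(u)\in\Z,\qquad s=Kn\,g(u).
\]
In that case $s\sim g(u)$.
\end{lemma}
\begin{proof}
For any rational $u$ with $n-1=Lu^2$, the definition of $H_g$ gives
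\begin{equation}\label{eq:H}
  H_g(s,n)-KLg_1nu=LM\bigl(s-Kn\,g(u)\bigr).
\end{equation}
If $u$ is as in the statement, then $H_g=KLg_1nu$, so $H_g^2=L(Kg_1n)^2(n-1)$ and $A_g=0$.

Conversely, let $A_g(s,n)=0$ and put $u=H_g(s,n)/(KLg_1n)$. Then $Lu^2=n-1$. The square of the denominator of $u$ therefore divides $L$, so $u\in\Z$ and $n=E(u)$. By~\eqref{eq:H}, $s=Kn\,g(u)$. The denominator of $g(u)$ divides $Kn$, and by~\eqref{eq:form} it divides $M$. Since $n\equiv1\pmod M$, the integer $Kn$ is prime to $M$. Hence $g(u)\in\Z$ and $s\sim g(u)$.
\end{proof}

\subsection{The recursor polynomial}

Put
\[
  T(s,n)=\prod_{g\text{ an exit}}A_g(s,n),\qquad
  Q(s,n)=T(s,n)\prod_{g\text{ a move}}A_g(s,n).
\]
Both $T^2$ and $Q^2$ have degree at most $8m<d$ in each variable. Let $\kappa=\kappa_d$. Lemma~\ref{lem:inversion} gives $J\in\Z[s,n]$, of degree less than $d$ in each variable, with
\begin{equation}\label{eq:J}
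  \beta^dJ(s,n)-J(s,\beta n)=\kappa\,T(s,n)^2.
\end{equation}
For an integer $N$, define
\[
  U(b,s,n)=s\Bigl(n^d+MN(bsn)^d-MJ(s,n)\Bigr),\qquad
  \rho(b,s,n)=1+L\bigl(U(b,s,n)^2-Q(s,n)^2\bigr),
\]
and $R(b,s,n)=\rho(b+1,s+1,n+1)-1$.

\begin{lemma}[Generation and test]\label{lem:rho}
For all sufficiently large $N$, the polynomial $R$ is full, and the following hold for all $b,s,n\in\N_+$.
\begin{enumerate}
\item $U(b,s,n)>0$, and $U(b,s,n)\sim s$ whenever $n\equiv1\pmod M$.
\item For $u\in\Z$, we have $\rho(b,s,n)=E(u)$ if and only if $Q(s,n)=0$ and $u=\pm U(b,s,n)$.
\item $D(b,s,n)>0$ if and only if $T(s,n)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a polynomial in $N$, $\rho-1$ is quadratic with leading term $LM^2N^2\,b^{2d}s^{2d+2}n^{2d}$. Its other terms have degree at most $2d$, $2d+2$, and $2d$ in $b$, $s$, and $n$. By Lemma~\ref{lem:absorption}, $R$ is full for large $N$.

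Choose $C\in\N_+$ such that $|J(s,n)|$, $Q(s,n)^2$, and $\beta s+w$ are all at most $C(sn)^d$ on $\N_+^2$. For $N\ge3C$ we have $U>M(N-C)(sn)^d\ge2C(sn)^d$, and so
\begin{equation}\label{eq:size}
  U(b,s,n)>Q(s,n)^2+\beta s+w\qquad\text{on }\N_+^3.
\end{equation}
This gives $U>0$. If $n\equiv1\pmod M$, then $U/s\equiv1\pmod M$, which proves (1).

The equation $\rho=E(u)$ says $U^2-Q^2=u^2$. If $Q\ne0$, then $0<Q^2<U$ by~\eqref{eq:size}, so
\[
  (U-1)^2\le U^2-U<U^2-Q^2<U^2,
\]
and $U^2-Q^2$ is not a square. This proves (2).

For (3), write $U'=U(b,s,\beta n)$ and $Q'=Q(s,\beta n)$. The terms of degree $d$ in $n$ cancel in $U'-\beta^dU$, and~\eqref{eq:J} gives $U'-\beta^dU=\kappa MsT^2$. Since $w=\beta^{2d}$,
\begin{align*}
  D&=\rho(b,s,\beta n)-w\rho(b,s,n)-\beta s\\
   &=L\Bigl[\kappa MsT^2\,(U'+\beta^dU)-Q'^2+wQ^2\Bigr]-\beta s-w+1.
\end{align*}
If $T=0$, then $Q=0$, the bracket equals $-Q'^2$, and $D<0$. If $T\ne0$, the bracket is at least $U'-Q'^2$. This exceeds $\beta s+w$ by~\eqref{eq:size} at $(b,s,\beta n)$, so $D>0$.
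\end{proof}

Fix such an $N$. The polynomials $S$, $W$, and $R$ now depend only on $\beta$ and the fixed machine.

\subsection{The simulation}\label{sec:simulation}

\begin{proposition}[Orientation is non-acceptance]\label{prop:simulation}
Let $\gamma$ be a configuration and $z=Lu_\gamma^2$. Then $(z,S,W,R)$ orients the free recursor on its least carrier if and only if $\gamma$ is not accepted. The same holds for $(z,S,W,F)$ and the binary recursor.
\end{proposition}
\begin{proof}
The set $X$ is generated from $z+1=E(u_\gamma)$ by $\sigma$, $\omega$, and $\rho$. The zero rule is oriented because $R$ is full. By Lemma~\ref{lem:rho}(3), it remains to show that $T$ has a zero in $X^2$ if and only if $\gamma$ is accepted.

\smallskip\noindent\emph{Suppose that $\gamma$ is accepted.}
We show that each configuration on its run has a code $u>0$ with $E(u)\in X$. For $\gamma$ itself, take $u_\gamma$. Let $u$ be such a code of a configuration before the last, and let $g$ be the move from Lemma~\ref{lem:moves}(1). Put $n=E(u)$ and $s=Kn\,g(u)$. Then $s\in X$ by Lemma~\ref{lem:multiples}, and $Q(s,n)=0$ by Lemma~\ref{lem:curves}. Take any $b\in X$. Lemma~\ref{lem:rho} gives
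\[
  E(U(b,s,n))=\rho(b,s,n)\in X,\qquad U(b,s,n)>0,\qquad U(b,s,n)\sim s\sim g(u).
\]
So $U(b,s,n)$ is the required code of the next configuration.

At the last configuration $(h,0,0)$, with code $u$, take the exit $g$ from Lemma~\ref{lem:moves}(2). Then $n=E(u)$ and $s=Kn\,g(u)$ lie in $X$, and $T(s,n)=0$.

\smallskip\noindent\emph{Suppose that $\gamma$ is not accepted.}
We claim that, for every ground term $t$, every integer $u$ with $E(u)=[t]+1$ is admissible for $\gamma$. The proof is by induction on $t$.
\begin{itemize}
\item If $t=\zero$, then $u=\pm u_\gamma$.
\item If $t$ has head $\suc$ or $\wrap$, then $\pi$ divides $[t]+1$. Since $E(u)\equiv1\pmod\pi$, there is no such $u$.
\item If $t$ has head $\recur$, then $E(u)=\rho(b,s,n)$, where $b,s,n$ are the shifted values of its arguments. By Lemma~\ref{lem:rho}(2), $u=\pm U(b,s,n)$ and $A_g(s,n)=0$ for some move or exit $g$. Lemma~\ref{lem:curves} gives $u'\in\Z$ with $n=E(u')$, $g(u')\in\Z$, and $s\sim g(u')$. By induction $u'$ is admissible. By Lemma~\ref{lem:moves}(4), $g$ is not an exit, so $g(u')$ is admissible by Lemma~\ref{lem:moves}(3). Finally $u\sim s\sim g(u')$ by Lemma~\ref{lem:rho}(1), so $u$ is admissible.
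\end{itemize}
Now suppose that $T(s,n)=0$ with $s,n\in X$. By Lemma~\ref{lem:curves}, some exit is integral at an integer $u$ with $E(u)=n$. This $u$ is admissible by the claim, which contradicts Lemma~\ref{lem:moves}(4).

\smallskip\noindent\emph{The binary recursor.}
The shifted form of $F$ is $\rho(1,s,n)$. Lemma~\ref{lem:rho} holds at $b=1$, and neither $T$ nor $Q$ involves $b$. So both arguments apply with $f$ in place of $\recur$ and with $b=1$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The polynomials $S$ and $W$ are strictly increasing in each argument, and $R$ and $F$ are full. So the interpretations are monotone. A failure of ground orientation can be found by enumerating the ground instances of the rules, so both sets are in $\Pi^0_1$. By Proposition~\ref{prop:simulation}, the computable map $\gamma\mapsto Lu_\gamma^2$ reduces the $\Pi^0_1$-complete set of non-accepted configurations to each of them.
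\end{proof}

\begin{corollary}[No complete certificates]\label{cor:certificates}
Fix $\beta\ge2$, one of the two recursors, and the polynomials of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Every algorithmic certificate checker that is sound for ground orientation accepts no certificate for infinitely many values $z$ at which ground orientation holds.
\item When ground orientation fails, the size of the smallest violating ground step is not bounded by any computable function of $z$.
\end{enumerate}
\end{corollary}
\begin{proof}
The values with an accepted certificate form a recursively enumerable set, and so does any finite extension of that set. A $\Pi^0_1$-complete set is not recursively enumerable, which proves (1). A computable bound in (2) would decide ground orientation by a finite search.
\end{proof}

\section{Decidable cases}\label{sec:decidable}

Theorem~\ref{thm:main} uses two variables, a slope above one, and a wrapper that multiplies the recursive value. Each of the three is necessary. The next proof also shows that the least carrier of a monotone interpretation is always a decidable set, so the undecidability does not come from membership in the carrier.

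\begin{lemma}[Univariate conditions]\label{lem:univariate}
Given a monotone interpretation of any signature and $P\in\Z[x]$, one can decide whether $P>0$ on $V$.
\end{lemma}
\begin{proof}
A strictly increasing map $\N\to\N$ is at least the identity. Hence the value of a ground term is at least the value of each subterm. For any $B$, the set $V_B=V\cap[0,B]$ can therefore be computed by closing the constants under the polynomials and discarding values above $B$. Moreover, $V=V_B$ if and only if $V_B$ is a carrier, which is a finite test.

If $P=0$, the answer is no. Otherwise choose $B$ above all real roots of $P$. Then $P>0$ on $V$ if and only if $P>0$ on $V_B$ and either $P$ has positive leading coefficient or $V=V_B$.
\end{proof}

\begin{theorem}[Decidable ground orientation]\label{thm:decidable}
Ground orientation by a given monotone interpretation is decidable in each of the following cases.
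\begin{enumerate}
\item The system is part of the input, and each of its rules has at most one variable.
\item The system is the free or the binary recursor, $S$ is affine, and $W(s,y)=y+W_0(s)$.
\item The system is the free or the binary recursor, and $S(n)=n+a$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), apply Lemma~\ref{lem:univariate} to $[\ell]-[r]$ for each rule. For (2) and (3) we treat the free recursor; for the binary one, omit $b$ and the zero rule. The least element of $V$ is $z$.

In case (2), $S(n)=\beta n+a$ with $\beta\ge1$ by monotonicity. Each $(\beta n+a)^k-n^k$ has natural coefficients, and hence so does $R(b,s,S(n))-R(b,s,n)$. For fixed $s$, this difference is therefore least at $b=n=z$. Ground orientation is thus equivalent to the two conditions
\[
  R(x,z,z)>x,\qquad R(z,x,S(z))-R(z,x,z)>W_0(x)\qquad\text{for all }x\in V,
\]
and Lemma~\ref{lem:univariate} decides both.

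In case (3), orientation fails if $a=0$, because $W(s,y)\ge y$. Let $a\ge1$. If $W$ has the form $y+W_0(s)$, use (2). Otherwise we show that orientation fails. By monotonicity, $W$ contains a monomial that is a positive power of $y$ alone. As $W$ is not of the form $y+W_0(s)$, it follows that $W(s,y)\ge2y$ for $s\ge1$ and $y\ge2$. Put $P(n)=R(z,z+a,n)$, so that $P(n)\ge n$. All numbers $z+ja$ with $j\in\N$ lie in $V$. Orientation would give $P(n+a)>2P(n)$ for all $n\ge2$ in this progression. This is impossible, since $P(n+a)/P(n)$ tends to $1$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Checking polynomial interpretations.}
Polynomial interpretations go back to Lankford~\cite{Lankford}. Tools check them by sufficient criteria such as absolute positiveness~\cite{HJ}, which Fuhs has recently refined~\cite{Fuhs}. Rahnama~\cite[Section~6]{Rahnama} gives complete procedures on $\N$ for the free recursor at slope one and on six subclasses at higher slopes. Theorem~\ref{thm:three} shows that a procedure for the whole remaining class exists if and only if three-variable positivity is decidable.

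\paragraph{Polynomial dynamics.}
Finkel, G\"oller, and Haase proved that reachability is PSPACE-complete for machines with one integer register and univariate polynomial updates~\cite{FGH}. Moosbrugger proved that positivity is undecidable along the orbit of a fixed polynomial map, using a coordinate for each machine location~\cite{Moosbrugger}. Our values have a single coordinate. The computing power comes from binary operations, whose second argument can supply a square root of the first or the result of a division.

\paragraph{Origins of the techniques.}
Coding counters by prime exponents is due to Minsky~\cite{Minsky}, and Conway drove such codes by rational multipliers~\cite{Conway}. Allowing a faulty zero test and detecting it at the end with a shadow counter is the idea behind undecidability of reachability for reset nets~\cite{AK,DFS}. Trapping a polynomial between consecutive squares is a classical Diophantine argument. Arithmetic progressions in sets closed under linear operations were studied by Klarner and Rado~\cite{KR}; Lemma~\ref{lem:multiples} is an elementary statement of that kind.

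\section{Conclusion}\label{sec:conclusion}

On ground steps, the decision procedure for monotone interpretations of the step-duplicating recursor stops exactly at slope one. At each higher slope, one rule with two variables and fixed polynomials already gives a $\Pi^0_1$-complete problem in the value of a single constant.

Two questions remain. For orientation on all of $\N$ we have proved an equivalence with three-variable positivity, and we have not proved undecidability. By Corollary~\ref{cor:sandwich} that problem lies between Diophantine solvability in three natural unknowns, whose status is open as far as we know, and solvability in four, which is undecidable by the theorem of Sun and Xie. On ground steps, our wrapper has a large $y$-coefficient $w$, while the value $w=1$ is decidable. We do not know the least $w$ that gives undecidability at a given slope.

\end{document}
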